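# The complexity of complementarity problems with the uniform P-property

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniform P-property, and its Cartesian version for block-diagonal semi-definite problems, is the standard nonmonotone assumption under which merit functions have no spurious stationary points and give global error bounds. We show that it does not make a nonlinear problem tractable. For every structure with $m\ge2$ blocks, we construct smooth mappings with Lipschitz constant 1 and modulus $2^{-100m^2}$, and a starting point, with the following property. Any randomized algorithm using values and derivatives needs $2^{m-1}-1$ evaluations to halve the projection residual with probability $2^{-m}$ or more. For a fixed number of blocks, polynomially many evaluations suffice. We also show that, for piecewise affine mappings given by circuits and promised to be uniform P-functions, the problem over the orthant is complete for the class PromiseUEOPL. The affine case is not settled.

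*Keywords:* Complementarity problems; Merit functions; Uniform P-functions; Cartesian P-property; Lower bounds

## 1. Introduction

The merit function approach replaces a complementarity problem by a minimization problem. It is usually justified by showing that stationary points are solutions and that the merit function bounds the distance to the solution. For the nonlinear complementarity problem (NCP), both facts hold for Lipschitz continuous, differentiable uniform P-functions [8,9,17], a class much larger than the strongly monotone mappings. Tseng [20] extended the main merit functions to block-diagonal semi-definite complementarity problems (SDCP), and his first open question asked for a P-property in that setting. Chen and Qi [6] proposed the Cartesian P-property. We study the question behind this line of work: does such a property allow the problem to be solved efficiently, by any method?

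Let $\mathcal S=\mathcal S^1\times\cdots\times\mathcal S^m$ be the space of symmetric $n\times n$ block-diagonal matrices with blocks of sizes $n_1,\dots,n_m$, equipped with the trace inner product. Let $\nu$ be its dimension and $\mathcal K=\mathcal K^1\times\cdots\times\mathcal K^m$ its positive semi-definite cone. Given $F:\mathcal S\to\mathcal S$, the SDCP asks for $x$ with

$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad\langle x,F(x)\rangle=0.\tag{1}$$

The case $n_1=\cdots=n_m=1$ is the NCP on $\mathbb R^m$. The solutions of (1) are the zeros of the projection residual

$$R(x):=x-[x-F(x)]_+,$$

where $[\cdot]_+$ is the projection onto $\mathcal K$. Two differentiable merit functions are the implicit Lagrangian $f_\alpha$, $\alpha>1$ [20, Eq. (5)], and the Fischer–Burmeister merit function

$$f_{\rm FB}(x):=\tfrac12\big\|(x^2+F(x)^2)^{1/2}-x-F(x)\big\|^2.$$

For $\mu\in(0,1]$, let $\mathcal F(\mu)$ be the class of mappings satisfying, for all $x,y\in\mathcal S$,

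$$\|F(x)-F(y)\|\le\|x-y\|,\qquad\max_i\,\langle x^i-y^i,F^i(x)-F^i(y)\rangle\ge\mu\|x-y\|^2,\tag{2}$$

where superscripts denote blocks. The second condition is the uniform Cartesian P-property with modulus $\mu$. For the NCP it defines a uniform P-function. We prove three results on this class.

- Halving the residual can require $2^{m-1}-1$ evaluations of $F$ and its derivatives when $\log(1/\mu)=O(m^2)$. This happens on smooth instances where the solution is the only stationary point of $f_\alpha$ and of $f_{\rm FB}$ (see Proposition 5.1).
- For fixed $m$, a number of evaluations polynomial in $n$, $\log(1/\mu)$ and the number of accurate digits suffices. The same is true for every $m$ if $F$ is strongly monotone (see Proposition 2.1).
- For piecewise affine $F$ given by a circuit, the NCP under the promise (2) is complete for PromiseUEOPL, the promise version of the class "unique end of potential line" [10] (see Proposition 6.1).

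To our knowledge, no superpolynomial lower bound valid for all algorithms was known for uniform P-functions. Murty's exponential examples [18] concern particular pivoting methods. The general lower bounds for Brouwer fixed points [13] and continuous local search [14] impose no P-property. Uniqueness alone does not force such a bound, since fixed points of maximum-norm contractions can be found with polynomially many queries [5]. For the P-matrix linear complementarity problem (LCP), interior-point bounds depend polynomially on the handicap or a related parameter [7,15,16], and no hardness result is known.

The closest earlier work is that of Fearnley, Gordon, Mehta and Savani [10]. They place the P-matrix LCP in UEOPL and prove completeness of a discrete problem in which subsystems are uniquely solvable along one fixed ordering of the coordinates. A P-function must have this property along every ordering. Our main new step, in Section 3, passes from one ordering to all of them by a single linear change of variables. The register scheme of Section 4 is a continuous version of the pebbling constructions in [1,2,4,10].

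In what follows, $\|\cdot\|$ is the Euclidean (Frobenius) norm, and $\|\cdot\|_\infty$ is the maximum norm on $\mathbb R^m$ or the matrix norm it induces. We write $M_{JJ}$ for the principal submatrix of $M$ indexed by $J$. When two points are under discussion, $\Delta$ denotes the difference of a quantity between them.

## 2. Projection residual and nested cuts

In this section, we derive the upper bound against which the lower bound should be read. The arguments are standard. We first record a form of the usual error bound (cf. [8]).

**Lemma 2.1.** *If $F\in\mathcal F(\mu)$, then $R$ is a homeomorphism of $\mathcal S$ onto itself, and*
$$\tfrac\mu2\|\Delta x\|\le\|\Delta R\|\le3\|\Delta x\|.$$
*In particular, (1) has a unique solution $x^*$.*

**Proof.** The upper bound holds because $[\cdot]_+$ is nonexpansive. The matrices $x-R(x)=[x-F(x)]_+$ and $F(x)-R(x)=[F(x)-x]_+$ are complementary in each block. Hence $\langle\Delta x^i-\Delta R^i,\Delta F^i-\Delta R^i\rangle\le0$, and so
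$$\langle\Delta x^i,\Delta F^i\rangle\le\langle\Delta R^i,\Delta x^i+\Delta F^i\rangle\le2\|\Delta R\|\,\|\Delta x\|.$$
Now (2) gives the lower bound. Thus $R$ is injective with closed range, and its range is open by invariance of domain. □

**Proposition 2.1.** *There is an absolute constant $c$ such that, given $\mu$, $\epsilon\in(0,1]$ and $F\in\mathcal F(\mu)$ with $\|F(0)\|\le1$, a point with $\|R(x)\|\le\epsilon$ can be found with at most*
$$\big(c\,m\,\nu\log(2/(\mu\epsilon))\big)^m$$
*evaluations of $F$. If $F$ is also strongly monotone with modulus $\mu$, then $c\,\nu\log(2/(\mu\epsilon))$ evaluations suffice.*

**Proof.** We show recursively how to find a point within $\delta$ of $x^*$ when $\|F(0)\|\le\rho$ and $\delta\le\rho$. The proposition needs $\rho=1$ and $\delta=\epsilon/3$.

Fix the last block of $x$ at $z$. The first $m-1$ blocks of $F$ then define a problem satisfying (2). Let $x(z)$ be its solution with $z$ appended, and let $\Phi(z):=F^m(x(z))$. Between two such points, the first $m-1$ inner products in (2) are nonpositive. Therefore $\mu\|\Delta x\|^2\le\langle\Delta z,\Delta\Phi\rangle$. With $z^*$ the last block of $x^*$, this gives, for $z\in\mathcal K^m$,
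$$\|x(z)-x^*\|\le\|z-z^*\|/\mu,\qquad\langle\Phi(z),z-z^*\rangle\ge\mu\|z-z^*\|^2.$$

Put $\delta':=\mu^2\delta/12$. Start from the body $\{z\in\mathcal K^m:\|z\|\le2\rho/\mu\}$, which contains $z^*$ by Lemma 2.1. At the centroid $z$ of the current body, compute $\tilde x$ within $\mu\delta'/2$ of $x(z)$ by recursion. Evaluate $F(\tilde x)$, set $g:=F^m(\tilde x)$, and retain the points $z'$ with $\langle g,z'-z\rangle\le0$.

The subproblem has $3\rho/\mu$ in place of $\rho$, so Lemma 2.1 gives $\|g\|\le10\rho/\mu^2$. If $\|z-z^*\|\ge\delta'$, then $\langle g,z-z^*\rangle\ge\mu\delta'^2/2$. In that case the cut retains the copy of the initial body shrunk about $z^*$ by the factor $\beta:=\mu^4\delta'^2/(80\rho^2)$. Each such cut multiplies the volume by at most $1-1/e$ [12]. So some centroid is within $\delta'$ of $z^*$ after $O(\nu\log(1/\beta))$ steps.

The corresponding $\tilde x$ has residual at most $6\delta'/\mu$. By Lemma 2.1, the visited point of least residual is within $\delta$ of $x^*$. Each level of recursion multiplies $\rho/\delta$ by $72/\mu^4$, which gives the first bound. For strongly monotone $F$, apply one level of the argument with all of $x$ in the role of $z$. □

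## 3. Vandermonde congruence

In this section, we construct a large supply of uniform P-functions. Let $m\ge2$ and $C\ge1$. Call $H:\mathbb R^m\to\mathbb R^m$ a *$C$-shear* if, writing $\eta=H(\xi)$, we have for any two points and every $j$

$$|\Delta\eta_j-\Delta\xi_j|\le C\max\{|\Delta\eta_1|,\dots,|\Delta\eta_{j-1}|,|\Delta\xi_{j+1}|,\dots,|\Delta\xi_m|\}.\tag{3}$$

Such a mapping updates the coordinates in turn, adding to each a Lipschitz function of the others. Its Jacobian has leading principal minors equal to 1, but the other principal minors can have either sign. We show that one congruence, depending only on $m$ and $C$, makes them all positive. The use of graded scales to make leading minors dominate goes back at least to Fisher and Fuller [11].

Set
$$\kappa:=2(1+C),\qquad\tau:=\frac1{4\kappa m^2},\qquad V_{ji}:=(i\tau)^{j-1}\quad(1\le i,j\le m).$$
Then $V^{\rm T}\eta$ lists the values of the polynomial $\sum_j\eta_jt^{j-1}$ at the nodes $\tau,2\tau,\dots,m\tau$. The $h$th elementary symmetric function of any set of nodes is at most $(m^2\tau)^h=(4\kappa)^{-h}$.

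By Lagrange interpolation, the last row of $V^{-\rm T}$ is the vector $w$ with $w_i=\prod_{l\ne i}((i-l)\tau)^{-1}$, and

$$|(V^{-\rm T})_{ji}|\le(4\kappa)^{j-m}|w_i|,\qquad1\le|w_i|\le\tau^{1-m}.\tag{4}$$

It follows that $\|V^{-1}\|_\infty$ and $\|V^{-\rm T}\|_\infty$ are at most $\tau^{-m}$. Also $\|V\|_\infty\le m$ and $\|V^{\rm T}\|_\infty\le2$.

**Lemma 3.1.** *Let $L$ be strictly lower triangular and $U$ strictly upper triangular, with $\|L+U\|_\infty\le C$. Let $M:=V^{\rm T}(I-L)^{-1}(I+U)V$. Then:*

*(a) Every principal submatrix satisfies $\det M_{JJ}>0$ and $\|M_{JJ}^{-1}\|_\infty\le\tau^{-3m}$.*

*(b) For all $u\in\mathbb R^m$, we have $\|Mu\|\le\tau^{-m}\|u\|$ and $\max_iu_i(Mu)_i\ge\tau^{7m}\|u\|^2$.*

**Proof.** (a). Let $J$ have $s\ge1$ elements, and let $u$ vanish outside $J$. Write $Mu=r+v$, where $r$ vanishes outside $J$ and $v$ vanishes on $J$. Put $\xi:=Vu$ and $\eta:=V^{-\rm T}v$. Then

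$$\eta-\xi=L\eta+U\xi-(I-L)V^{-\rm T}r,\tag{5}$$

and the last term has maximum norm at most $\delta:=(1+C)\tau^{-m}\|r\|_\infty$. Define
$$X_j:=\kappa^{j-s}|\xi_j|,\qquad Y_j:=\kappa^{s+1-j}|\eta_j|,$$
and let $\rho$ be the largest of these $2m$ numbers. We bound them in four groups, using the polynomial
$$\pi(t):=\prod_{i\in J}(t-i\tau)=t^s+\pi_1t^{s-1}+\cdots+\pi_s,\qquad\kappa^h|\pi_h|\le4^{-h}.$$

First, since $u$ vanishes outside $J$, we have for $j>s$
$$\xi_j+\sum_{h=1}^s\pi_h\xi_{j-h}=\sum_iu_i(i\tau)^{j-1-s}\pi(i\tau)=0.$$
Hence $X_j\le\rho/3$ for $j>s$.

Second, since $v$ vanishes on $J$, the polynomial $\sum_j\eta_jt^{j-1}$ is divisible by $\pi$. Write the quotient as $\sum_j\zeta_jt^{j-1-s}$, with $\zeta_j=0$ unless $s<j\le m$. Then $\eta_j=\zeta_j+\sum_h\pi_h\zeta_{j+h}$. With $Z:=\max_j\kappa^{s+1-j}|\zeta_j|$, we get
$$\kappa^{s+1-j}|\eta_j-\zeta_j|\le Z/3.$$
Thus $Z\le3\rho/2$, and $Y_j\le\rho/2$ for $j\le s$.

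Third, let $j\le s$. The numbers $|\eta_l|$ with $l\le j$ and $|\xi_l|$ with $l>j$ are at most $\rho\kappa^{s-j-1}$. Row $j$ of (5) gives
$$X_j\le(1+C)\rho/\kappa+\delta=\rho/2+\delta.$$

Fourth, let $j>s$. The numbers $|\eta_l|$ with $l<j$ and $|\xi_l|$ with $l\ge j$ are at most $\rho\kappa^{j-s-2}$. Row $j$ of (5) gives $Y_j\le\rho/2+\delta$.

Together these bounds give $\rho\le2\delta$. Therefore
$$\|u\|_\infty\le\tau^{-m}\|\xi\|_\infty\le2\delta\kappa^{m-1}\tau^{-m}=\kappa^m\tau^{-2m}\|r\|_\infty\le\tau^{-3m}\|r\|_\infty.$$
This proves that $M_{JJ}$ is nonsingular, with the stated bound. The same argument applies to $(tL,tU)$ for $0\le t\le1$. At $t=0$ the matrix is $V^{\rm T}V$, which is positive definite, so $\det M_{JJ}>0$ by continuity.

(b). We have $\|M\|_\infty\le\Lambda:=2m(1+C)^m$ and $4m\Lambda\le\tau^{-m}$. This gives the first inequality. Put $K:=\tau^{-3m}$. We claim that

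$$\|u\|_\infty\le K\|Mu-v\|_\infty\quad\text{whenever }u_iv_i\le0\text{ for all }i.\tag{6}$$

To see this, write $u=\Omega(u-v)$ with $\Omega$ diagonal and $0\le\Omega_{ii}\le1$. With $r:=Mu-v$ and $N:=M\Omega+I-\Omega$, we have $N(u-v)=r$. For fixed $r$, both $\det N$ and $\Omega\,{\rm adj}(N)r$ are affine in each $\Omega_{ii}$ separately, by Cramer's rule. When $\Omega$ is the indicator of a set $J$, they equal $\det M_{JJ}$ and $(\det M_{JJ})u^J$, where $u^J$ is $M_{JJ}^{-1}r_J$ extended by zeros. (For empty $J$, read 1 and 0.) Hence $u$ is a convex combination of the vectors $u^J$, and (6) follows from (a).

Now let $\|u\|_\infty=1$ and $\sigma:=\max_iu_i(Mu)_i$. By (6) with $v=Mu$, we have $\sigma>0$. Put $\beta:=1/(2K\Lambda)$. Obtain $u'$ from $u$ by setting to zero the entries smaller than $\beta$ in absolute value. Obtain $v$ from $Mu$ by setting to zero the entries with $u'_i(Mu)_i>0$. Applying (6) to $(u',v)$ gives
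$$1\le K(\beta\Lambda+\sigma/\beta).$$
Thus $\sigma\ge1/(4K^2\Lambda)\ge m\tau^{7m}\ge\tau^{7m}\|u\|^2$. □

Because $V$ does not depend on $L$ and $U$, the lemma applies to nonlinear mappings.

**Proposition 3.1.** *If $H$ is a $C$-shear, then $P(z):=\tau^mV^{\rm T}H(Vz)$ is a uniform P-function on $\mathbb R^m$ with Lipschitz constant at most 1 and modulus $\tau^{8m}$.*

**Proof.** Fix two points. By (3), each $\Delta\eta_j-\Delta\xi_j$ is a multiple, with coefficient in $[-C,C]$, of some $\Delta\eta_l$ with $l<j$ or some $\Delta\xi_l$ with $l>j$. Hence $(I-L)\Delta\eta=(I+U)\Delta\xi$ for some $L,U$ as in Lemma 3.1. Then $\Delta P=\tau^mM\Delta z$, and Lemma 3.1(b) applies. □

## 4. A shear that hides a sequence

In this section, we encode a long sequence in a shear. The zero of the shear reveals the last term, while one evaluation needs only one step along the sequence.

Let $k:=m-1$, $T:=2^k-1$ and $B\ge2$. Fix *labels* $a_0,\dots,a_T\in\{0,\dots,B-1\}$. Let $\theta$ be a nondecreasing function with Lipschitz constant at most 2, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $1\le j\le k$, put $\theta_j(s):=\theta((m+1)s-j)$. Each $\theta_j$ vanishes for $s\le1/(m+1)$ and equals 1 for $s\ge m/(m+1)$. Moreover,

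$$\theta_j(s)>0\ \Longrightarrow\ \theta_l(s)=1\ \text{ for all }l<j.\tag{7}$$

Given $\xi\in\mathbb R^m$, set $\sigma_m:=\xi_m$ and $t_k:=0$. For $j=k,\dots,1$, define
$$c_j:=a_{t_j+2^{j-1}},\qquad e_j:=|\xi_j-c_j|,\qquad\sigma_j:=16\,|e_j-\tfrac14|,$$
$$t_{j-1}:=\begin{cases}t_j+2^{j-1}&\text{if }e_j<1/4,\\ t_j&\text{otherwise.}\end{cases}$$
Next, for $j=1,\dots,k$, let $\lambda_j$ be the product of the $m-1$ numbers

$$\theta_j(1-8|\eta_l|)\quad(l<j),\qquad\theta_j(\sigma_l)\quad(j<l\le m),\tag{8}$$

and set $\eta_j:=\xi_j-\lambda_jc_j$. Finally, set $\eta_m:=\xi_m-2$ and $H(\xi):=\eta$.

We use two versions of $H$. In the *smooth version*, $\theta$ is $C^\infty$. In the *piecewise affine version*, $\theta(s)=\min\{1,\max\{0,s\}\}$ and $\lambda_j$ is the minimum of the numbers (8) instead of their product.

Informally, $\xi_j$ is a register with target $c_j$. While the register is wrong, the lower registers work towards the label just before $c_j$. Once it is right, they work on the next stretch of the sequence. The target affects $H$ only when the register nearly holds it or the lower registers have finished.

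**Lemma 4.1.** *The following hold for both versions.*

*(a) $H$ is a $C$-shear with $C:=32m^2B$. The smooth version is $C^\infty$.*

*(b) If $\lambda_j>0$ and $e_j\ge5/16$, then $e_l<1/8$ for all $l<j$, and $c_j=a_{t_0+1}$.*

*(c) $H$ has a zero $\xi^*$ with $\|\xi^*\|_\infty\le B$. If $|\eta_m|\le1$ and $|\eta_j|\le1/(8(m+1))$ for all $j\le k$, then $|\xi_1-a_T|<1/8$.*

*(d) $H(\xi)$ can be computed from at most $k$ tests "is $z=a_t$?" and, if $t_0<T$, the label $a_{t_0+1}$. Each tested $z$ is an integer at distance less than $3/8$ from one of $\xi_1,\dots,\xi_k$. Either $t_0=0$ or a test with $t=t_0$ has succeeded.*

**Proof.** (a). Condition (3) is trivial for $j=m$. Let $j\le k$, fix two points, and let $\delta$ be the maximum in (3).

Suppose $t_j,\dots,t_k$ agree at the two points. Then so do $c_j,\dots,c_k$, and each number in (8) changes by at most $32(m+1)\delta$. Hence $|\Delta(\lambda_jc_j)|\le C\delta$.

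Otherwise, take the largest $l>j$ for which $t_{l-1}$ differs. Then $c_l$ agrees, and the two values of $e_l$ lie on opposite sides of $1/4$. So $\sigma_l\le16\delta$ at both points, and both values of $\lambda_jc_j$ lie in $[0,32(m+1)B\delta]$. This proves (3).

We prove smoothness of $\eta_j$ by induction on $j$. Suppose $\sigma_l=0$ for some $l$ with $j<l\le k$. For the largest such $l$, the target $c_l$ is locally constant, so $\lambda_j$ vanishes nearby. If there is no such $l$, then $c_j,\dots,c_k$ are locally constant. The factors (8) are then smooth, since they are locally constant where $\eta_l=0$ or $e_l=0$, respectively.

(b). We have $\sigma_j\ge1$ and $t_{j-1}=t_j$. Let $l<j$, and suppose that $\sigma_{l+1},\dots,\sigma_j\ge1$. By (7) and $\lambda_j>0$, all the numbers defining $\lambda_l$ equal 1. Hence $e_l=|\eta_l|$, and this is less than $1/8$ because $\lambda_j>0$. So $\sigma_l\ge1$ and $t_{l-1}=t_l+2^{l-1}$. Downward induction gives $t_0=t_j+2^{j-1}-1$.

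(c). Take $\xi^*_m=2$ and $\xi^*_j=a_{2^k-2^{j-1}}$. Then every $e_j$ is 0, every $\lambda_j$ is 1, and $\eta=0$.

Under the stated inequalities, $\sigma_m\ge1$ and $1-8|\eta_l|\ge m/(m+1)$ for all $l\le k$. The induction in (b), started at $l=k$, gives $e_l<1/8$ for every $l$. Hence $t_1=T-1$ and $c_1=a_T$.

(d). For $j=k,\dots,1$, test whether the integer at distance less than $3/8$ from $\xi_j$, if there is one, equals $a_{t_j+2^{j-1}}$. If it does, then $c_j$ and $e_j$ are known. Otherwise $e_j\ge3/8$, so $t_{j-1}=t_j$ and every $\theta_l(\sigma_j)$ equals 1. This determines all the indices and proves the assertion about $t_0$.

Now compute $\lambda_j$ and $\eta_j$ for $j=1,\dots,k$. If $c_j$ is still unknown and $\lambda_j>0$, then $c_j=a_{t_0+1}$ by (b). □

## 5. An exponential lower bound

In this section, we combine the two constructions. Take $H$ and $C$ from Lemma 4.1, and the corresponding $\tau,V,w,P$ from Section 3. Define $E:\mathcal S\to\mathbb R^m$ by $(Ex)_i:={\rm tr}[x^i]/\sqrt{n_i}$. Then $E^*$ is an isometry, and $x_\perp:=x-E^*Ex$ is the blockwise traceless part of $x$. Set
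$$\mu:=\frac{\tau^{8m}}{3m},\qquad\gamma:=B\tau^{-m}+\frac{4n}\mu,$$
and, with $\mathbf 1$ the vector of ones, define

$$F(x):=E^*P(Ex-\gamma\mathbf 1)+x_\perp,\qquad\xi(x):=V(Ex-\gamma\mathbf 1).\tag{9}$$

**Lemma 5.1.** *Let $F$ be given by (9), and put $\epsilon_0:=\tau^m/\|w\|$. Then:*

*(a) $F\in\mathcal F(\mu)$.*

*(b) If $\|R(x)\|\le\epsilon_0$, then $|\xi_1(x)-a_T|<1/8$.*

*(c) There is a point $x^0$, independent of the labels, with $\|R(x^0)\|=2\epsilon_0$.*

**Proof.** (a). The two terms of $F$ are orthogonal, so Proposition 3.1 gives the Lipschitz bound. Put $z:=Ex$. The $i$th inner product in (2) is $\Delta z_i\Delta P_i+\|\Delta x^i_\perp\|^2$. Their maximum $\sigma$ therefore satisfies
$$\sigma\ge\tau^{8m}\|\Delta z\|^2,\qquad\sigma\ge\|\Delta x_\perp\|^2/m-\|\Delta z\|^2.$$
Hence $\|\Delta x\|^2\le((m+1)\tau^{-8m}+m)\sigma\le\sigma/\mu$.

(b). The point $x^*:=E^*(V^{-1}\xi^*+\gamma\mathbf 1)$ is a zero of $F$, and its eigenvalues are at least $4/\mu$. So it solves (1).

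If $\|R(x)\|\le1$ or $\|F(x)\|\le1$, then Lemma 2.1 or (2) gives $\|x-x^*\|\le2/\mu$. In that case $x-F(x)$ is within $4/\mu$ of $x^*$ and lies in $\mathcal K$, so $R(x)=F(x)$.

Since $2\epsilon_0\le1$, the hypothesis thus gives $\|F(x)\|\le\epsilon_0$. Hence $\eta:=H(\xi(x))$ satisfies $\|V^{\rm T}\eta\|\le1/\|w\|$. By (4), $|\eta_j|\le(4\kappa)^{j-m}$, and Lemma 4.1(c) applies.

(c). The vector $\eta^0:=-2V^{-\rm T}w/\|w\|^2$ has last entry $-2$. Let $\xi^0:=(\eta^0_1,\dots,\eta^0_k,0)$. Every $\lambda_j$ vanishes at $\xi^0$, so $H(\xi^0)=\eta^0$. The point $x^0:=E^*(V^{-1}\xi^0+\gamma\mathbf 1)$ has $\|F(x^0)\|=2\epsilon_0\le1$, and therefore $R(x^0)=F(x^0)$. □

A *query* at $x$ returns $F(x)$ and the derivatives of $F$ of all orders at $x$. An algorithm may choose its queries adaptively anywhere in $\mathcal S$, use random numbers, and perform unlimited computation.

**Proposition 5.1.** *For any $m\ge2$ and any block sizes, there are a point $x^0$ and a finitely supported distribution of $C^\infty$ mappings $F\in\mathcal F(2^{-100m^2})$ such that:*

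*(a) Any algorithm making fewer than $2^{m-1}-1$ queries returns a point with $\|R(x)\|\le\frac12\|R(x^0)\|$ with probability less than $2^{-m}$.*

*(b) The same holds for the goals $f_\alpha(x)\le f_\alpha(x^0)/(4\alpha)$ and $f_{\rm FB}(x)\le f_{\rm FB}(x^0)/136$.*

*(c) For each of these mappings, the solution of (1) is the only stationary point of $f_\alpha$ and of $f_{\rm FB}$.*

**Proof.** Use the smooth version with $B=16^m$ and $a_0=0$, and draw $a_1,\dots,a_T$ independently and uniformly. Then $1/\tau\le512m^416^m\le2^{12m}$, so $\mu\ge2^{-100m^2}$.

(a). Fix the algorithm's random numbers, and count its output as one more query. There are then at most $T$ queries. Call the $p$th query $x$ *lucky* if some $a_t$ with $t\ge p$ is at distance less than $1/2$ from one of $\xi_1(x),\dots,\xi_k(x)$. By Lemma 5.1, a successful output is lucky.

Suppose the $p$th query is not lucky, and apply Lemma 4.1(d) at any $\xi'$ with $\|\xi'-\xi(x)\|_\infty<1/8$. Every test with $t\ge p$ fails, so $t_0<p$. Hence $F$ near $x$, and with it the answer to the query, is determined by $x$ and $a_0,\dots,a_p$.

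By induction, there is a function of $a_0,\dots,a_{p-1}$ that equals the $p$th query whenever no earlier query was lucky. Its value is independent of $a_p,\dots,a_T$, and at most $k$ integers can make it lucky. So the first lucky query is the $p$th with probability at most $kT/B$. Summing over $p$ bounds the success probability by $kT^2/B<2^{-m}$.

(b). By [20, Proposition 5.1(a)] and [3], respectively,
$$(1-1/\alpha)\|R\|^2\le f_\alpha\le(\alpha-1)\|R\|^2,\qquad(2-\sqrt2)^2\|R\|^2\le2f_{\rm FB}\le(2+\sqrt2)^2\|R\|^2.$$
So each goal implies the goal in (a).

(c). The Jacobian of $P$ is a P-matrix, and hence so is its transpose. By (9), every nonzero $u\in\mathcal S$ therefore has a block with $\langle u^i,(F'(x)^*u)^i\rangle>0$.

Either merit function has gradient of the form $F'(x)^*u+v$. The proofs of [20, Propositions 5.1(c) and 6.1(c)], applied to each block, show that $\langle u^i,v^i\rangle\ge0$ for all $i$, and that $u=v=0$ only at a solution. At a stationary point, $\langle u^i,(F'(x)^*u)^i\rangle\le0$ for every $i$. Thus $u=0$, and then $v=0$. □

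Replacing $F(x)$ by $F(\rho x)/\rho$ for a suitable $\rho$ gives $\|F(0)\|\le1$. Proposition 2.1 then applies to these instances with $\log(1/(\mu\epsilon))=O(m^2+\log n)$, and solves them with $n^{O(m)}$ evaluations. The exponent in Proposition 5.1 is therefore sharp up to a factor $O(\log n)$ in this range of $\mu$ and $\epsilon$.

## 6. Mappings given by circuits

In this section, the algorithm is given a full description of $F$. We compare two promise problems.

**P-NCP.** The input consists of rationals $\mu,\epsilon>0$ and a circuit computing $F:\mathbb R^m\to\mathbb R^m$. Its gates are rational constants, addition, multiplication by a rational constant, and maximum. It is promised that $F\in\mathcal F(\mu)$, with blocks of size 1. The task is to find $x$ with $\|R(x)\|\le\epsilon$.

**Sink-of-Verifiable-Line** [1,4]. The input consists of integers $T,B$ in binary, a label $a_0$, and Boolean circuits Ver and Succ. It is promised that there are $a_1,\dots,a_T\in\{0,\dots,B-1\}$ such that ${\rm Ver}(z,t)=1$ exactly when $z=a_t$ (for $t\le T$), and ${\rm Succ}(a_t,t)=a_{t+1}$ (for $t<T$). The task is to find $a_T$.

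The class PromiseUEOPL [10] is defined by the problem of finding the end of a graph that is promised to be a single path. The path is given by successor and predecessor circuits and a strictly increasing integer potential, which is zero at the start. Sink-of-Verifiable-Line is complete for this class. For hardness, let $a_t$ be the last vertex of potential at most $t$. Membership is the pebbling reduction of [4,14], in the form given in [10].

**Lemma 6.1.** *Given a Sink-of-Verifiable-Line instance with $T=2^k-1$ and $B$ a power of 2, a circuit for the piecewise affine version of $H$ can be built in polynomial time.*

**Proof.** Simulate Boolean gates by $\min$, $\max$ and $s\mapsto1-s$. These keep all values in $[0,1]$.

The distance $D_j$ from $\xi_j$ to $\{0,\dots,B-1\}$ is computed by folding this set in half $\log_2B$ times. To extract digits, start with $r:=\xi_j$. For $i=\log_2B-1,\dots,0$, put $d_i:=\theta(4(r-2^i)+5/2)$ and replace $r$ by $r-2^id_i$. If $D_j\le3/8$, the $d_i$ are exactly the binary digits of the nearest integer.

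Call $j$ *clean* if $\sigma_l>1/(m+1)$ for all $l$ with $j<l\le k$. For $j=k,\dots,1$, feed the digits of $\xi_j$ and of $t_j+2^{j-1}$ to Ver, obtaining $\omega_j$, and put
$$\hat e_j:=\max\{\min\{D_j,\tfrac38\},\ \tfrac38(1-\omega_j)\}.$$
Compute the indicator of $e_j<1/4$, which is the next digit of the index, as $\theta(\frac12+8(m+1)(\frac14-\hat e_j))$. By downward induction, $\hat e_j=\min\{e_j,3/8\}$ for clean $j$, and the indicator is exact if also $\sigma_j>1/(m+1)$. Use these indicators to select $a_{t_0}$ from $a_0$ and the extracted integers. Let $s_i$ be the output digits of Succ on this selection and the computed $t_0$.

Now proceed upward in $j$, using $\hat e_l$ in place of $e_l$ in (8). For clean $j$, this does not change the numbers (8). If $j$ is not clean, the largest offending $l$ is clean and contributes an exact zero to the minimum. So $\lambda_j$ is computed exactly in both cases.

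Put $\beta:=\theta(12-32\hat e_j)$ and $\beta':=\theta(32\hat e_j-10)$. At least one of them equals 1. We claim that
$$\lambda_jc_j=\sum_i2^i\max\big\{\min\{\lambda_j,\beta,d_i\},\ \min\{\lambda_j,\beta',s_i\}\big\}.$$
This is clear if $\lambda_j=0$. Otherwise $j$ is clean. If $\beta>0$, then $e_j<3/8$, and the $d_i$ are the digits of $c_j$. If $\beta'>0$, then $e_j>5/16$. Lemma 4.1(b) then shows that all indicators are exact and that the $s_i$ are the digits of $c_j$. This proves the claim, so $\eta_j$ is computed exactly. □

**Proposition 6.1.** *P-NCP and Sink-of-Verifiable-Line reduce to each other in polynomial time. Hence P-NCP is complete for PromiseUEOPL.*

**Proof.** Given a line, repeat its last label and enlarge $B$ so that Lemma 6.1 applies. Form (9) with blocks of size 1, and take $\epsilon:=\tau^{2m}\le\epsilon_0$. All constants have polynomial bit length. By Lemma 5.1, the promise holds, and $a_T$ is the integer nearest to $\xi_1(x)$ for any answer $x$.

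Conversely, take an instance of P-NCP. By Lemma 2.1, $R(x)=\min\{x,F(x)\}$ is a piecewise affine homeomorphism. Once a branch is chosen at each maximum gate, all gate values are affine in $x$, with coefficients of polynomial bit length. The same bound holds for the inverses of the pieces of $R$, and for the images of the hyperplanes that separate the pieces. So there is a polynomially bounded $b$ such that $R$ and $R^{-1}$ are affine on each cell of the arrangement $\mathcal H$ of all hyperplanes with $b$-bit integer equations.

We use the usual perturbation $p+(\zeta,\zeta^2,\dots,\zeta^m)$ of a rational point $p$. A nonzero affine form becomes a nonzero polynomial in $\zeta$. So the perturbed point avoids all hyperplanes of a given polynomial bit length, for all positive $\zeta$ below a threshold of polynomial bit length. In particular, reading the branches at such a point yields, in polynomial time, the affine piece of $R$ on a cell whose closure contains $p$. We call it the piece at $p$.

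By this perturbation, choose $x^0$ so that $y^0:=R(x^0)$ lies on no member of $\mathcal H$. Then choose $y^1$ with $\|y^1\|\le\epsilon$, lying on no hyperplane spanned by $y^0$ and a codimension-two intersection of members of $\mathcal H$. No point of the segment $[y^0,y^1]$ lies on two members of $\mathcal H$.

For two distinct members, with equations $h=0$ and $h'=0$, the minimum of $\max\{|h|,|h'|\}$ over the segment is therefore positive. It is the value of a linear program of polynomial size. Hence there is $\delta>0$, of polynomial bit length, such that every open $\delta$-ball centered on the segment meets at most one member of $\mathcal H$.

Divide the segment into $T$ equal steps of length at most $\mu\delta/7$, with division points $y(0),\dots,y(T)$. Let $a_t$ be the canonical binary encoding of $x(t):=R^{-1}(y(t))$. This has polynomial length, and it can be verified by one exact evaluation of $R$.

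It remains to compute $x(t+1)$ from $x(t)$. On the $\delta$-ball about $y(t)$, the mapping $R^{-1}$ has at most two affine pieces. Solve $A(x')=y(t+1)$, where $A$ is the piece of $R$ at $x(t)$. By Lemma 2.1, $\|x'-x(t)\|\le2\delta/7$, so $R(x')$ lies in the ball.

If $R(x')=y(t+1)$, we are done. Otherwise the piece at $x'$ differs from $A$, so it is the inverse of the other piece of $R^{-1}$. Solving with it gives $x(t+1)$. Thus Succ runs in polynomial time. Finally, $\|R(x(T))\|\le\epsilon$. □

Bitansky, Paneth and Rosen [4] show that Sink-of-Verifiable-Line has no polynomial-time algorithm, assuming subexponentially secure indistinguishability obfuscation and injective one-way functions. By Proposition 6.1, the same conclusion holds for P-NCP under those assumptions.

## 7. Topics for future research

The results above show that a global error bound and the absence of spurious stationary points do not suffice for a polynomial bound, even under the uniform P-property. The following questions remain open.

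Q1: Is the affine problem also hard? Proposition 5.1 shows that a polynomial method for the P-matrix LCP must use more than (2) and local evaluations. The circuit of Lemma 6.1 can be written as an LCP. However, its principal minors then involve all choices of branches, including inconsistent ones, and our proof does not control these.

Q2: In terms of the modulus, our lower bound is $2^{\Omega(\sqrt{\log(1/\mu)})}$. Must a bound that is polynomial in the dimension grow like a power of $1/\mu$?

Q3: Does Proposition 3.1 have a discrete analogue? One might lead to a superpolynomial lower bound for unique sink orientations of cubes, for which Schurr and Szabó [19] proved an almost quadratic bound.
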